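# Worst-case size of mixed-integer formulations for 0-1 chance constraints with independent log-concave coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a mixed-integer linear formulation of one 0-1 chance constraint must be. The $n$ coefficients are independent and log-concave, the risk level is fixed, and an error $2^{-p}$ is allowed on probabilities. When $\log n\ll p\ll n^2$, the worst-case length is proved to be
$$2^{(1+o(1))\sqrt{p\log_2(n^2/p)}}\quad\text{bits}.$$
For an error $n^{-c}$ with $c$ fixed, it is $n^{\sqrt{2c}\pm O(1)}$, whereas sampling gives $n^{2c+O(1)}$. The lower bound comes from an example with uniform coefficients and a random right-hand side with a concave density. Every set of 0-1 points is the feasible set of such a constraint. Hence Klopfenstein's exact description of exponential size cannot be made compact, even with auxiliary variables. The bounds concern the existence of formulations, not the time needed to build or solve them.

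*keywords:* chance-constrained programming, integer linear programming, formulation size, log-concave distributions

## 1 Introduction

A chance constraint requires a random inequality to hold with probability at least $1-\varepsilon$ [4]. With 0-1 variables, a natural strategy is to replace it by linear inequalities. This goes back to Hillier [9], and [14] surveys later reformulations. For a row with $n$ random coefficients, Klopfenstein [12] gives two exact descriptions. For gaussian coefficients, a linearization of polynomial size is available. For arbitrary distributions, he uses $2^n-1$ inequalities, each containing a protection term derived from the quantile of one partial sum. In his knapsack experiments with uniform coefficients, these terms are computed exactly for small sets and by a gaussian approximation for large ones. This suggests a question. Sums of many regular random variables (r.v.s) have very smooth distributions, so how much of the exponential list is really needed?

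Short formulations are known for particular families. Fortz and Poss [7] linearize the constraint for certain normal, gamma and identically distributed coefficients. Dey, Mehrotra and Subramanyam [6] give mixed-binary quadratic approximations of prescribed accuracy for gaussian mixtures. Outside such families, the general method is sample approximation, analysed by Luedtke and Ahmed [16], which reaches an error $\gamma$ on all probabilities with $O(n/\gamma^2)$ scenarios. On the algorithmic side, De [5] gives an approximation scheme for knapsack problems whose independent sizes have bounded kurtosis. Its running time is $n^{\tilde O(1/\gamma^2)}$.

Lower bounds are known for arbitrary sets of 0-1 points. Jeroslow [11] treats descriptions in the original variables. Rothvoß [18] and Hrubeš and Talebanfard [10] treat auxiliary variables by counting arguments. These results do not say whether a single chance constraint with regular, independent coefficients can define a hard set.

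The present paper answers the question for independent log-concave coefficients, a class that contains the uniform, triangular and gaussian distributions used in [12]. Fix $\varepsilon\in(0,1)$ and allow an error $2^{-p}$ on probabilities. As $n\to\infty$, the worst-case number of bits in a shortest formulation is as follows (Theorem 1; logarithms are in base 2).

| precision | worst-case length |
|---|---|
| $p=c\log n$, $c$ fixed | $n^{\sqrt{2c}\pm O(1)}$ |
| $\log n\ll p\ll n^2$ | $2^{(1+o(1))\sqrt{p\log(n^2/p)}}$ |
| $p\ge n^2$, or exact | between $2^{n-1}$ and $n^{O(1)}2^n$ |

For this class, we know of no earlier superpolynomial lower bound that allows auxiliary variables, and of no earlier upper bound of the form $n^{O(1)}2^{o(p)}$. If either independence or log-concavity is dropped, the length becomes exponential in $\min(n,p)$.

Several ingredients are classical. Perturbing a function by disjoint bumps is the usual way to bound metric entropy from below [13, 3]. Sorting the coefficients by variance and enumerating the first few is the critical-index idea of Servedio [20], which De [5] applied to chance constraints. Probabilities are computed by Fourier inversion [8]. The new points are a choice of widths for which each partial sum detects exactly one bump, and a balance between enumeration and inversion that matches this example.

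Section 2 sets up the framework. The example is built in Section 3, and short formulations in Section 4. Section 5 compares the two bounds and examines the assumptions. Formulations with real coefficients are treated in Appendix A.

## 2 Notations and preliminaries

### 2.1 Main framework

Let $I=\{1,\dots,n\}$. A point $x\in\{0,1\}^n$ is identified with its support $S\subseteq I$. For any vector $v$, we write $v(S)=\sum_{i\in S}v_i$. A *row* consists of a random vector $A\in\mathbb R^n$ and a number $b$. We denote
$$F(S)=\mathbb P\big(A(S)\le b\big),\qquad X(\varepsilon)=\{S\subseteq I\mid F(S)\ge 1-\varepsilon\}.$$
The row is *admissible* if the $A_i$ are independent and each of them either is constant or has a log-concave density.

A *formulation* is a system $Ex+E'y\le e$ with rational data, in which some of the auxiliary variables $y$ may be required to be integer. It describes the set
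$$Y=\{x\in\{0,1\}^n\mid \text{the system has a solution } y\}.$$
Its *length* is its number of bits in a fixed standard encoding, which lists the non-zero coefficients, their positions and the integer variables.

**Definition 1** *Let $\varepsilon\in(0,1)$ and $p>0$. A formulation has precision $p$ for a row if*
$$X(\varepsilon)\subseteq Y\subseteq X(\varepsilon+2^{-p}).$$
*We denote by $L_\varepsilon(n,p)$ the smallest $L$ such that every admissible row with $n$ coefficients has a formulation of precision $p$ and length at most $L$.*

An exact formulation has precision $p$ for every $p$. Nothing is required of the linear relaxation.

### 2.2 Classical tools

**Lemma 1** *Let $Z$ have a log-concave density, mean $0$ and variance $\sigma^2>0$. For all $t>0$:*
$$\big|\mathbb E\,e^{\mathrm itZ}\big|\le\frac{2}{\sigma t},\qquad \mathbb P(|Z|\ge t\sigma)\le e^{1-t}.$$

**Proof:** The second bound, and the fact that the density is at most $1/\sigma$, are in [15, Lemmas 5.5 and 5.7]. The density is unimodal, so its total variation is at most $2/\sigma$. An integration by parts gives the first bound. □

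The next lemma adapts the usual bound on the weights of a threshold function [17].

**Lemma 2** *Let $z$ be a real affine function on $\{0,1\}^n$, and let $D\ge1$ be an integer. There is a rational affine function $\tilde z$, of length polynomial in $n$ and $D$, such that for every $x\in\{0,1\}^n$ and every multiple $\tau\in[-1,1]$ of $2^{-D}$:*
$$\tilde z(x)\ge\tau\iff z(x)\ge\tau.$$

**Proof:** Take as unknowns the $n+1$ coefficients of $\tilde z$ and a number $\eta\le1$. Impose $\tilde z(x)\ge\tau$ whenever $z(x)\ge\tau$, and $\tilde z(x)\le\tau-\eta$ whenever $z(x)<\tau$. Maximize $\eta$. The choice $\tilde z=z$ shows that the optimum is positive. A minimal optimal face is defined by at most $n+2$ tight constraints, each of length $O(n+D)$. By Cramer's rule, it contains a point of polynomial length (see [19, Chapter 10]). □

**Lemma 3** (see [22, 10]) *If a Boolean circuit with $s\ge n$ gates accepts exactly $Y\subseteq\{0,1\}^n$, then $Y$ has a formulation of length $O(s\log(2s))$ whose auxiliary variables are all continuous.*

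**Proof:** We may assume that the gates are negations and conjunctions of two inputs. Write $y=1-y_1$ for a negation. Write $0\le y\le y_1$, $y\le y_2$ and $y\ge y_1+y_2-1$ for a conjunction. For a 0-1 input, these constraints force the value of every gate. It remains to set the output to $1$. □

For comparison, these lemmas give the length obtained by sampling. By Hoeffding's inequality, some list of $O(n4^p)$ scenarios estimates every $F(S)$ within $2^{-p}/3$. Applying Lemma 2 to each scenario, and then Lemma 3, gives precision $p$ with length $(n+p)^{O(1)}4^p$ for any row.

**Lemma 4** *Let $\mathcal G$ be a family of subsets of $I$. Suppose that for every $c:\mathcal G\to\{-1,1\}$ there is a row such that*
$$c(S)\,\big(F(S)-(1-\varepsilon)\big)>2^{-p}\quad\text{for all }S\in\mathcal G.$$
*Then, for one of these rows, every formulation of precision $p$ has length at least $|\mathcal G|$.*

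**Proof:** A formulation of precision $p$ accepts $S\in\mathcal G$ if and only if $c(S)=1$. So the $2^{|\mathcal G|}$ rows need distinct formulations. There are only $2^{|\mathcal G|}-1$ binary strings shorter than $|\mathcal G|$. □

## 3 Rows without short formulations

Fix $\varepsilon\in(0,1)$ and integers $k,m\ge1$. Throughout this section:
$$d=k+5,\qquad R=2m+1,\qquad \rho=\tfrac12\min(\varepsilon,1-\varepsilon),\qquad u=\frac{\rho}{dR^k}.$$
We build a constraint $\mathbb P(A(S)\le B)\ge1-\varepsilon$ with a random right-hand side $B$. The coefficients are fixed once and for all. The feasible set is then selected through the distribution of $B$.

### 3.1 The uniform coefficients

There are $km$ indices $i=(j,a)$, where $j\in\{1,\dots,k\}$ is a *block* and $a\in\{1,\dots,m\}$. Let
$$w_{(j,a)}=d\,a\,R^{j-1}.$$
Let the $U_i$ be independent and uniform on $[-w_i,w_i]$, and set $A_i=uU_i$. Let $\mathcal F$ be the family of sets containing at most one index of each block. Thus $|\mathcal F|=(m+1)^k$.

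**Lemma 5** *Let $S,S'\in\mathcal F$ and $s\in\{-1,1\}^S$. The sum $\sum_{i\in S}s_iw_i$ is a multiple of $d$, of absolute value at most $d(R^k-1)/2$. It equals $w(S')$ only if $S=S'$ and all the $s_i$ are $1$.*

**Proof:** After division by $d$, the sum is an expansion in base $R=2m+1$ with $k$ digits in $\{-m,\dots,m\}$. Such expansions are unique, and the largest is $(R^k-1)/2$. □

Let $\psi$ be the density of a sum of $d$ independent r.v.s uniform on $[0,1]$, that is, the cardinal B-spline of order $d$ [2]. It has the following standard properties:

- $\psi$ is of class $C^{d-2}=C^{k+3}$ and vanishes outside $(0,d)$;
- $\psi(t)=t^{d-1}/(d-1)!$ on $[0,1]$;
- $|\psi^{(r)}|\le2^r$ for $r\le k+3$, since $\psi^{(r)}$ is an $r$-th finite difference of a density bounded by $1$.

Given signs $c:\mathcal F\to\{-1,1\}$, define
$$g(t)=\sum_{S'\in\mathcal F}c(S')\,\psi\big(t-w(S')+1\big).$$
The term of $S'$ vanishes outside the interval $(w(S')-1,\,w(S')-1+d)$. By Lemma 5, these intervals are disjoint, and the only multiple of $d$ in the interval of $S'$ is $w(S')$. In particular:
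$$|g^{(r)}|\le2^r\qquad(0\le r\le k+3).\tag{1}$$

The range of $U(S)$ may cover many of these intervals. The key property is that only one of them contributes to the following expectation.

**Lemma 6** *Let $S\in\mathcal F$ and $r=|S|$. Then:*
$$\mathbb E\,g^{(k)}\big(U(S)\big)=\frac{c(S)}{(r+4)!\,\prod_{i\in S}2w_i}.$$

**Proof:** For a $C^1$ function $f$, we have $\mathbb E f'(t+U_i)=\big(f(t+w_i)-f(t-w_i)\big)/(2w_i)$. Applying this once for each $i\in S$ gives
$$\mathbb E\,g^{(k)}\big(U(S)\big)=\frac1{\prod_{i\in S}2w_i}\sum_{s\in\{-1,1\}^S}\Big(\prod_{i\in S}s_i\Big)\,g^{(k-r)}\Big(\sum_{i\in S}s_iw_i\Big).$$
All the arguments on the right are multiples of $d$. By Lemma 5, they lie outside all the above intervals, except when every $s_i$ is $1$. The remaining term is $c(S)\psi^{(k-r)}(1)=c(S)/(d-1-k+r)!$, and $d-1-k=4$. □

### 3.2 Building the right-hand side

Since $\int_0^12e^{-y^2/2}\,dy>1$, there are $\alpha,\beta\in(0,1)$ such that
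$$\int_{-\alpha}^02e^{-y^2/2}\,dy=\varepsilon,\qquad\int_0^\beta2e^{-y^2/2}\,dy=1-\varepsilon.$$
The integrand is at most $2$, so $\alpha,\beta\ge\rho$. Let $G_0$ be the cumulative distribution function of the density $2e^{-y^2/2}$ on $[-\alpha,\beta]$. This truncated gaussian density is symmetric near the origin, so
$$G_0(y)+G_0(-y)=2\varepsilon\qquad(|y|\le\rho).\tag{2}$$
We perturb it as follows:
$$\lambda=\frac{u^3}{2^{k+3}},\qquad H(y)=\lambda\,g^{(k)}(y/u),\qquad G=G_0-H.$$

**Lemma 7** *$G$ is the cumulative distribution function of a r.v. $B$ whose density is positive and concave on $[-\alpha,\beta]$, and zero elsewhere. In particular, this density is log-concave.*

**Proof:** $H$ is of class $C^3$. Its support lies in $[-u,\;ud(R^k+1)/2-u]\subset(-\rho,\rho)$. Hence $G'=2e^{-y^2/2}-H'$ has integral $1$ on $[-\alpha,\beta]$. By (1), $|H'|\le u^2/4\le1$ and $|H'''|\le1$. Thus $G'\ge2e^{-1/2}-1>0$ on $[-\alpha,\beta]$.

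The second derivative of the density is $2(y^2-1)e^{-y^2/2}-H'''(y)$. Its first term is non-positive on $[-1,1]$. That term is also smaller than $-1$ on $[-1/4,1/4]$, which contains the support of $H$. So the density is concave. □

**Proposition 1** *Let $\Gamma=\rho^3\,d^{-3d}\,R^{-k(k+7)/2}$. For any signs $c$, let $B$ be as above and independent of the $A_i$. Then:*
$$c(S)\,\Big(\mathbb P\big(A(S)\le B\big)-(1-\varepsilon)\Big)>\Gamma\quad\text{for all }S\in\mathcal F.\tag{3}$$
*Consequently, if $n\ge km+1$ and $p\ge\log(1/\Gamma)$, then $L_\varepsilon(n,p)\ge(m+1)^k$.*

**Proof:** For $S\in\mathcal F$, the r.v. $A(S)$ is symmetric, and $|A(S)|<\rho$ by Lemma 5. Then (2) gives $\mathbb E\,G_0(A(S))=\varepsilon$. Therefore
$$\mathbb P\big(A(S)\le B\big)=1-\mathbb E\,G\big(A(S)\big)=1-\varepsilon+\lambda\,\mathbb E\,g^{(k)}\big(U(S)\big).\tag{4}$$
Since $2w_{(j,a)}\le dR^j$, we have $\prod_{i\in S}2w_i\le d^kR^{k(k+1)/2}$. By Lemma 6, the left-hand side of (3) is at least
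$$\frac{\rho^3}{2^{k+3}\,d^{k+3}\,(k+4)!\;R^{3k+k(k+1)/2}}.$$
Each of $2^{k+3}$, $d^{k+3}$ and $(k+4)!$ is smaller than $d^d$, which proves (3).

Now add an index $0$ with $A_0=-B$, take $b=0$, and complete the row with zero coefficients. This row is admissible. Lemma 4 applies to the sets $S\cup\{0\}$, $S\in\mathcal F$. □

When $m=1$, the family $\mathcal F$ contains all subsets of the $k$ indices. So *every subset of $\{0,1\}^k$ is the feasible set of one chance constraint with fixed independent uniform coefficients and an independent right-hand side with a concave density.*

For instance, take $k=n-1$ and make exactly the odd sets feasible. Two distinct even points have the same midpoint as two odd points, so a valid inequality cuts off at most one even point. This is Jeroslow's argument [11]. Any description of this row in the original variables therefore needs at least $2^{n-2}$ inequalities. The count $2^n-1$ of [12] is thus optimal within a factor $4$, even for admissible rows.

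### 3.3 Illustration on a simple example

Take $k=2$ and $m=1$. Then $d=7$, $w_1=7$ and $w_2=21$.

| $S$ | $w(S)$ | signed sums | $\mathbb E\,g''(U(S))$ |
|---|---|---|---|
| $\emptyset$ | $0$ | $0$ | $c(S)/4!$ |
| $\{1\}$ | $7$ | $\pm7$ | $c(S)/(5!\cdot14)$ |
| $\{2\}$ | $21$ | $\pm21$ | $c(S)/(5!\cdot42)$ |
| $\{1,2\}$ | $28$ | $\pm14,\ \pm28$ | $c(S)/(6!\cdot588)$ |

Under $G_0$, all four points satisfy the inequality with probability exactly $1-\varepsilon$. Each value $w(S)$ occurs as a signed sum in one line only. Hence the four bumps of $g$ move the four probabilities separately, and all 16 feasible sets can be obtained.

## 4 Describing $X$ with a short formulation

Consider an admissible row and $\varepsilon\in(0,1)$. Let $k$ be an integer with $2\le k\le n/2$, and assume:
$$0<p\le\binom k2\log Q,\qquad\text{where } Q=\frac{n-k}k.\tag{5}$$
For $h<k$ we have $\binom n{h+1}\ge Q\binom nh$. Hence
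$$\binom nj\,Q^{k-j}\le\binom nk\qquad(0\le j\le k).\tag{6}$$
In particular $Q^k\le2^n$, and so $p\le n^2$.

Let $\gamma=2^{-p}$. If $\varepsilon+\gamma\ge1$, we may accept every point. Otherwise, set
$$\theta=1-\varepsilon-\gamma/2\in(0,1),\qquad N=2n+\lceil p\rceil+20=O(n^2).$$
We look for a circuit that accepts $S$ when $F(S)\ge\theta+\gamma/2$ and rejects it when $F(S)<\theta-\gamma/2$.

### 4.1 Splitting a set of indices

Write $A_i=\mu_i+Z_i$, where $\mathbb EZ_i=0$ and $Z_i$ has standard deviation $\sigma_i$. Number the indices so that $\sigma_1\ge\dots\ge\sigma_n$.

In this subsection and the next, $S$ has at least $k$ elements. Its first $k$ elements are $i_1<\dots<i_k$, and we assume $\sigma_{i_k}>0$. The remaining sets are handled in Section 4.3.

Let $j$ be the smallest index in $\{1,\dots,k\}$ minimizing $\sigma_{i_j}Q^j$. Define
$$J=\{i_1,\dots,i_{j-1}\},\qquad \ell=i_j,\qquad T=\frac{2Q^{k-j}}{\sigma_\ell},\qquad\omega=nN\sigma_\ell,$$
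$$q=\min\{t\mid\mathbb P(Z(J)\le t)\ge\theta\}.$$
The quantities $T$, $\omega$ and $q$ depend only on the set $J\cup\{\ell\}$, which we call the *head* of $S$. Finally, let
$$z=\frac{b-\mu(S)-q}{\omega},\qquad W=Z(S\setminus J),\qquad V=b-A(S)=\omega z+q-Z(J)-W.$$
For a given head, $z$ is an affine function of $x$, and $F(S)=\mathbb P(V\ge0)$.

**Lemma 8** *We have $\mathbb P(|W|\ge\omega)\le\gamma/100$. Moreover:*

*(i) if $z\ge1$, then $F(S)\ge\theta-\gamma/100$;*

*(ii) if $z<-1$, then $F(S)\le\theta+\gamma/100$.*

**Proof:** Every $i\in S\setminus J$ has $\sigma_i\le\sigma_\ell$. If $|W|\ge\omega$, one of these indices satisfies $|Z_i|\ge N\sigma_\ell$. By Lemma 1, this has probability at most $ne^{1-N}\le\gamma/100$.

Suppose now that $|W|<\omega$. In case (i), $Z(J)\le q$ implies $V\ge0$. In case (ii), $V\ge0$ implies $Z(J)<q$. Both claims follow, since $\mathbb P(Z(J)<q)\le\theta\le\mathbb P(Z(J)\le q)$. □

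### 4.2 Computation of probabilities

It remains to evaluate $F(S)$ when $|z|\le1$. We first discard the frequencies above $T$. Let
$$\Theta(v)=\frac12+\frac1\pi\int_0^T\frac{\sin(tv)}t\,dt.$$
The sine integral is bounded by $2$, so $|\Theta|\le2$. Differentiating under the integral gives $|\Theta^{(r)}|\le2T^r$ for $r\ge1$.

**Lemma 9** $\;|F(S)-\mathbb E\,\Theta(V)|\le\gamma/6$.

**Proof:** If the upper limit of the integral in $\Theta$ tends to infinity, the function converges boundedly to $1$ for $v>0$ and to $0$ for $v<0$. Since $V$ has a density, this gives
$$|F(S)-\mathbb E\,\Theta(V)|\le\frac1\pi\int_T^\infty\big|\mathbb E\,e^{\mathrm itV}\big|\,\frac{dt}t.$$
The choice of $j$ ensures that $\sigma_{i_h}T/2\ge Q^{k-h}$ for all $h\le k$. By independence, Lemma 1 and (5):
$$\big|\mathbb E\,e^{\mathrm itV}\big|\le\prod_{h=1}^k\frac2{\sigma_{i_h}t}\le\Big(\frac Tt\Big)^kQ^{-\binom k2}\le\Big(\frac Tt\Big)^k\gamma.$$
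So the error is at most $\gamma/(\pi k)\le\gamma/6$. □

By Lemma 8, the distribution of $Z(J)$ matters only in a window of width $O(\omega)$ around $q$. Thus the number of terms needed is governed by $\omega T$, however large the variances in $J$ may be.

**Lemma 10** *There are an integer $M\le13nNQ^{k-j}$ and complex numbers $a_\nu$ with $|a_\nu|\le2$, all depending only on the head, such that if $|z|\le1$:*
$$\Big|F(S)-\sum_{|\nu|\le M}a_\nu\,e^{\mathrm i\pi\nu z/4}\prod_{i\in S\setminus J}\mathbb E\,e^{-\mathrm i\pi\nu Z_i/(4\omega)}\Big|\le\frac\gamma4.\tag{7}$$

**Proof:** Let $\Psi(v)=\mathbb E\,\Theta(\omega v+q-Z(J))$. This function depends only on the head, and $|\Psi^{(r)}|\le2(\omega T)^r$ for all $r\ge0$. Since $W$ and $Z(J)$ are independent, $\mathbb E\,\Theta(V)=\mathbb E\,\Psi(z-W/\omega)$.

Let $\chi$ be the indicator function of $[-3,3]$, convolved $2N$ times with the uniform density on $[-\frac1{2N},\frac1{2N}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-2,2]$, and $\chi=0$ outside $(-4,4)$. Also, $\chi$ is of class $C^N$ and $|\chi^{(r)}|\le(2N)^r$ for $r\le N$. Indeed, each derivative turns one convolution into a difference quotient.

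Let $f$ be the function of period $8$ that equals $\chi\Psi$ on $[-4,4]$. We have $|f|\le2$, and $f=\Psi$ on $[-2,2]$. Since $|z|\le1$, Lemma 8 gives
$$\big|\mathbb E\,\Psi(z-W/\omega)-\mathbb Ef(z-W/\omega)\big|\le4\gamma/100.$$

By Leibniz's rule, $|f^{(N)}|\le2(2N+\omega T)^N$. Write $f(v)=\sum_{\nu\in\mathbb Z}a_\nu e^{\mathrm i\pi\nu v/4}$, so that $|a_\nu|\le2$. Set $M=\lceil3(2N+\omega T)\rceil$. Since $\omega T=2nNQ^{k-j}$, we have $M\le13nNQ^{k-j}\le13nN2^n$. Integrating by parts $N$ times gives, for $\nu\ne0$:
$$|a_\nu|\le2\Big(\frac{4(2N+\omega T)}{\pi|\nu|}\Big)^N\le2\Big(\frac M{2|\nu|}\Big)^N.$$
Hence
$$\sum_{|\nu|>M}|a_\nu|\le\frac{4M\,2^{-N}}{N-1}\le104\,n\,2^{n-N}\le\frac\gamma{100}.$$

By independence, the sum in (7) is the expectation of the truncated Fourier series at $z-W/\omega$. Together with Lemma 9, the total error is at most $\gamma/6+5\gamma/100<\gamma/4$. □

### 4.3 Assembling the formulation

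**Proposition 2** *There is an absolute constant $C_0$ with the following property. If $2\le k\le n/2$ and (5) holds, then for every $\varepsilon\in(0,1)$:*
$$L_\varepsilon(n,p)\le n^{C_0}\binom nk.$$
*The auxiliary variables can all be taken continuous.*

**Proof:** We first build one subcircuit for each possible head. Apply Lemma 2 to $z$, with a number $D$ of bits fixed below. The subcircuit accepts if $z\ge1$ and rejects if $z<-1$. Both answers are allowed by Lemma 8.

In the remaining case, the subcircuit knows $z$ within $2^{-D}$. It evaluates the sum in (7) in fixed-point arithmetic with $D$ fractional bits. Each term is a product of:

- the stored constant $a_\nu$;
- the exponential $e^{\mathrm i\pi\nu z/4}$, obtained by reducing $\nu\tilde z$ modulo $8$ and summing a Taylor polynomial;
- for each $i\ge\ell$, a stored constant of modulus at most $1$ if $x_i=1$, and the number $1$ otherwise.

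The rounding error is $O((n+M)2^{-D})$ per term. Since $\log M=O(N)$, some $D=O(N)$ makes the total rounding error at most $\gamma/8$. The subcircuit accepts if the real part of the result is at least $\theta$. By Lemma 10, this real part is within $3\gamma/8$ of $F(S)$, so the answer is allowed.

Each term costs $n^{O(1)}$ gates. Thus a head of cardinality $j$ costs $n^{O(1)}Q^{k-j}$ gates. By (6), all heads together cost at most
$$n^{O(1)}\sum_{j=1}^k\binom njQ^{k-j}\le n^{O(1)}\binom nk.$$

Next, for each set $K=\{i_1<\dots<i_k\}$, one conjunction of literals tests whether $K$ is the set of the first $k$ elements of $S$. There are two cases.

- If $\sigma_{i_k}>0$, then $K$ determines the head, and we use the output of its subcircuit. The subcircuit is shared between all sets $K$ with this head.
- If $\sigma_{i_k}=0$, the coefficients in $S\setminus K$ are constant. Then $S\in X(\varepsilon)$ if and only if $b-\mu(S)\ge\min\{t\mid\mathbb P(Z(K)\le t)\ge1-\varepsilon\}$. By Lemma 2, this is decided exactly with $n^{O(1)}$ gates.

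Finally, each feasible set with fewer than $k$ elements is recognized by its own conjunction. There are at most $k\binom nk$ such sets. The whole circuit has $n^{O(1)}\binom nk$ gates, and Lemma 3 concludes. □

## 5 Comparison of the two bounds

### 5.1 The worst-case length

For $1\ll k\ll n$, both propositions associate a length of about $(n/k)^k$ with a precision of about $\frac{k^2}2\log\frac nk$. In the example, the widths grow by a factor of order $n/k$ from one block to the next. This is the situation in which all choices of $j$ in Section 4.1 are roughly equally good.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every fixed $\varepsilon\in(0,1)$.*

*(i) If $n\to\infty$, $p/\log n\to\infty$ and $p/n^2\to0$, then*
$$\log L_\varepsilon(n,p)=(1+o(1))\sqrt{p\log(n^2/p)}.$$

*(ii) For every fixed $c>0$ and all large $n$:*
$$n^{\sqrt{2c}-6}\le L_\varepsilon(n,c\log n)\le n^{\sqrt{2c}+C}.$$

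*(iii) For all large $n$ and all $p\ge n^2$, we have $2^{n-1}\le L_\varepsilon(n,p)\le n^C2^n$. The same bounds hold for exact formulations.*

**Proof:** For a given $k$, we apply Proposition 1 with $m=\lfloor(n-1)/k\rfloor$. Then $m+1\ge n/k$, and
$$\log\frac1\Gamma=\frac{k(k+7)}2\log(2m+1)+3(k+5)\log(k+5)+3\log\frac1\rho.\tag{8}$$

(i) Let $\Lambda=\log(n^2/p)$. Then $\Lambda\to\infty$, and $\Lambda\le2\log n$ for large $n$. Fix $t>0$ and take $k=\lceil2t\sqrt{p/\Lambda}\rceil$. We have $k\to\infty$ and $\log(n/k)\sim\Lambda/2\to\infty$. Therefore
$$\frac{k^2}2\log\frac nk\sim t^2p,\qquad k\log\frac nk\sim t\sqrt{p\Lambda}.$$
Moreover $\log n=o(k\log(n/k))$, because $k\to\infty$ and $k\log(n/k)$ increases with $k$ up to $n/e$.

If $t<1$, the quantity (8) is asymptotic to $t^2p$, so it is smaller than $p$ for large $n$. Proposition 1 gives
$$\log L_\varepsilon(n,p)\ge k\log(n/k)\sim t\sqrt{p\Lambda}.$$
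If $t>1$, then $\binom k2\log Q\sim t^2p$, so (5) holds for large $n$. Proposition 2 gives
$$\log L_\varepsilon(n,p)\le C_0\log n+k\log(en/k)\sim t\sqrt{p\Lambda}.$$
It remains to let $t$ tend to $1$ from each side.

(ii) With $k=\lceil\sqrt{2c}\rceil+1$, we have $\binom k2>c$. So (5) holds for large $n$, and $L_\varepsilon(n,c\log n)\le n^{C_0+k}$.

For the lower bound, take $k=\lfloor\sqrt{2c}\rfloor-4$. If $k<1$, the claim is trivial. Otherwise $k(k+7)<(k+4)^2\le2c$, so (8) is smaller than $c\log n$ for large $n$. Hence, for large $n$,
$$L_\varepsilon(n,c\log n)\ge(n/k)^k\ge n^{k-1}\ge n^{\sqrt{2c}-6}.$$

(iii) Take $k=n-1$, so that $m=1$. Then (8) equals $(\frac12\log3+o(1))n^2<n^2$, which gives the lower bound. For the upper bound, exclude each infeasible set $S$ by the inequality $\sum_{i\in S}(1-x_i)+\sum_{i\notin S}x_i\ge1$. □

**Knapsack rows:** Points (i) and (ii) remain true when the coefficients are also required to be positive and bounded. In the row of Proposition 1, add $1$ to every coefficient and take $b=k+1$. The probabilities of the $m^k$ sets $S\cup\{0\}$ with $S\in\mathcal F$ and $|S|=k$ do not change. The above proof then works with $m^k$ in place of $(m+1)^k$.

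**Safe formulations:** Theorem 1 also holds if Definition 1 is replaced by $X(\varepsilon-2^{-p})\subseteq Y\subseteq X(\varepsilon)$. Indeed, the margin in (3) is two-sided, and Proposition 2 is uniform in $\varepsilon$.

### 5.2 On the probabilistic assumptions

Neither assumption alone permits a length subexponential in $\min(n,p)$.

**Proposition 3** *Fix $\varepsilon\in(0,1)$. There is $\kappa>0$ such that, when $\min(n,p)$ is large enough, each of the following classes contains a row whose formulations of precision $p$ all have length at least $2^{\kappa\min(n,p)}$:*

*(i) rows with independent bounded coefficients;*

*(ii) rows where the vector $A$ has a log-concave density on $\mathbb R^n$.*

**Proof:** In each class, for large $k$ and $n\ge2k$, we realize all sign patterns on at least $2^k$ sets, with a margin $2^{-O(k)}$. The result then follows from Lemma 4, taking $k$ to be a small multiple of $\min(n,p)$.

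(i) Use the construction of Section 3 with $m=1$, but let $U_i=\pm w_i$ with equal probabilities. Identity (4) still holds. By Lemma 5,
$$\mathbb E\,g^{(k)}(U(S))=2^{-|S|}c(S)\,\psi^{(k)}(1)=2^{-|S|}c(S)/24.$$
The margin is at least $\lambda2^{-k}/24=2^{-O(k)}$.

(ii) Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\zeta=\Phi^{-1}(1-\varepsilon)$ and $b=\zeta\sqrt k$. Let $\mathcal G$ be the family of $k$-element subsets of $\{1,\dots,2k\}$, so that $2^k\le|\mathcal G|\le4^k$. Take the smallest $t\ge2k$ with $\sin(t\zeta)=0$. Then $t=2k+O(1)$. Given signs $c$ on $\mathcal G$, define for $a\in\mathbb R^n$:
$$h(a)=\frac1{4t^2|\mathcal G|}\sum_{S'\in\mathcal G}c(S')\sin\Big(t\big(\zeta-a(S')/\sqrt k\big)\Big).$$

Let $\xi$ be a standard gaussian vector. We have $|h|\le1/4$, and $\mathbb Eh(\xi)=0$ because $\sin(t\zeta)=0$. So we can let $A$ have density $1+h$ with respect to the distribution of $\xi$. The Hessian of $h$ has norm at most $1/4$. Hence the eigenvalues of the Hessian of $\ln(1+h)$ are at most $1/3$, and the density of $A$ is log-concave.

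For $S\in\mathcal G$, write $\xi_S=\xi(S)/\sqrt k$. Then
$$F(S)-(1-\varepsilon)=\frac1{4t^2|\mathcal G|}\sum_{S'\in\mathcal G}c(S')\,\mathbb E\Big[\mathbb 1_{\{\xi_S\le\zeta\}}\sin\big(t(\zeta-\xi_{S'})\big)\Big].$$
For $S'=S$, two integrations by parts show that the expectation is $\phi(\zeta)/t+O(1/t^2)$. For $S'\ne S$, the correlation of $\xi_S$ and $\xi_{S'}$ lies in $[0,1-1/k]$. So $\xi_{S'}$ has conditional variance at least $1/k$ given $\xi_S$, and the expectation has absolute value at most $e^{-t^2/(2k)}\le e^{-2k}$.

These other terms add up to at most $4^ke^{-2k}=o(1/t)$. For large $k$, the difference $F(S)-(1-\varepsilon)$ therefore has sign $c(S)$ and absolute value at least $\phi(\zeta)/(8t^34^k)=2^{-O(k)}$. □

## 6 Conclusion

The exponential description of [12] is essentially unavoidable for exact solutions, even when all coefficients are independent and uniform except one, which has a concave density. Once an error $2^{-p}$ is allowed, rows with independent log-concave coefficients have formulations that are asymptotically much shorter than those guaranteed by sampling. For a fixed risk level and $\log n\ll p\ll n^2$, the logarithm of the worst-case length has been determined together with its leading constant.

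The results have some limits. The lower bound relies on counting, so the hard density itself has a long description. This fits the setting of [12], where distributions are arbitrary and enter through probability evaluations, but it gives no hard instance with a short input. The upper bound is an existence result, and its polynomial factor has not been optimized or tested numerically. Finally, the leading constant is not determined here when $p$ is a small constant multiple of $n^2$.

## Appendix

## A Formulations with real coefficients

The lower bound does not come merely from the cost of writing long numbers. A version of it holds when only variables and inequalities are counted, provided that the integer variables are binary. The argument counts sign patterns, as Hrubeš and Talebanfard [10] do for arbitrary 0-1 sets.

We use the following theorem [21, 1]. A list of $P$ polynomials of degree at most $\Delta\ge1$ in $v\le2P$ real variables takes at most $(8e\Delta P/v)^v$ sign vectors in $\{-1,0,1\}^P$.

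**Proposition 4** *Let $n\ge km+1$ and $p\ge\log(1/\Gamma)$, as in Proposition 1. Allow arbitrary real coefficients, and auxiliary variables that are continuous or binary. For one of the rows of Proposition 1, every formulation of precision $p$ has $\Omega\big((m+1)^{k/3}\big)$ variables and inequalities in total.*

**Proof:** Suppose that each of these rows has a formulation with at most $s$ variables and inequalities. After padding, we may write it as $E'y\le e-E\bar x$, with $s$ inequalities, $y\in\mathbb R^s$ and $\bar x\in\{0,1\}^s$. The first $n$ components of $\bar x$ form $x$. The data consist of $v=s(2s+1)$ real numbers.

Fix $\bar x$. By Farkas' lemma, the system is infeasible if and only if some minimally dependent set of rows of $E'$ has a positive linear dependence whose value on the right-hand side is negative. By Cramer's rule, this is determined by the signs of the minors of the matrix $[E'\mid e-E\bar x]$.

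Over all $\bar x$, there are at most $P=2^{3s+1}$ such minors, each a polynomial of degree at most $s$ in the data. Hence at most $2^{O(s^3)}$ sets $Y$ can be described. By (3), at least $2^{(m+1)^k}$ are needed. □

In particular, with $m=1$, exact formulations of this kind need $\Omega(2^{n/3})$ variables and inequalities in the worst case. The gaussian linearization in [12] uses $O(n^2)$.
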